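\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\EG}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Gram}{\operatorname{Gram}}
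\newcommand{\law}{\operatorname{law}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Reservoir Computing Universality at Every Spectral Radius With Unbounded Stochastic Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Echo state networks with $\tanh$ activation and independent Gaussian weights are shown to be universal in the $L^p$ sense, $1\le p<\infty$, at every positive spectral radius, when only the linear readout is adapted. The input is assumed to be stationary and integrable and, given a stationary latent process, to consist of independent variables whose laws have unbounded support. Gaussian innovations and integrable stationary signals observed with arbitrarily weak Gaussian noise are examples. For any $p$-integrable causal and time-invariant filter and any accuracy, a large network admits, with probability exponentially close to one, a single readout that attains this accuracy from every initial state that does not anticipate the input noise, and at every time after a washout period that is independent of the network size. The neurons are noiseless and compute exactly. The echo state property is not assumed, and the result covers spectral radii at which different initial states remain macroscopically apart after the washout. The main step is a proof that, for these inputs, the mean-field equations of the network hold uniformly in time and in the initial state. No approximation rates are obtained.
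\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{eservoir} computing rests on the premise that a recurrent network can be drawn at random and left untouched, because a linear readout is enough to extract a desired function of the input history from its state \cite{Jaeger01,JaegerHaas,Maass}. The standard model is the echo state network
\begin{equation}\label{eq:ESN}
\left\{
\begin{aligned}
x_t&=\sigma(Ax_{t-1}+C\bz_t+\zeta),\\
y_t&=W^\top x_t,
\end{aligned}\right.
\end{equation}
with states $x_t\in[-1,1]^N$, inputs $\bz_t\in\R^n$, and $\sigma=\tanh$ applied componentwise. The entries of $A$, $C$, and $\zeta$ are independent centered Gaussian variables. Those of $A$ have variance $g^2/N$, so that $g$ is the asymptotic spectral radius.

The family \eqref{eq:ESN} is known to be universal when all of its weights can be chosen. This was proved for fading memory filters with bounded inputs in \cite{GrO18,GO21}. Gonon and Ortega \cite{GO20} proved it for $p$-integrable filters with stochastic inputs that need not be bounded, using a nilpotent matrix $A$ that is designed for the target. The guarantees for randomly generated reservoirs in \cite{GGO23,Hart} rely on a special structure of $A$ or on a contraction condition. These results concern networks that forget their initial state, a feature known as the echo state property.

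When $g$ is large, the mean-field theory of random networks predicts chaos instead \cite{SCS,MSS,Massar}. There is numerical and theoretical evidence that reservoirs without the echo state property can still compute \cite{Lymburn,Kubota,Nakamura,Bauer}. In particular, Lymburn et al.\ \cite{Lymburn} observed that some directions in the state space of a chaotic network respond reliably to the input, and Bauer et al.\ \cite{Bauer} explain computation with chaotic networks through their mean-field kernel. The rigorous limit theorems behind such calculations \cite{BAG,MS,Yang} fix the time horizon and a typical initial state before letting $N\to\infty$, and the kernel error bounds in \cite{Dong} are uniform in time only under a contraction condition. A reservoir is used in the opposite order: $N$ is fixed and the system runs indefinitely. Its state may then become correlated with $A$ in an arbitrary way. This matters because, for example, the expected number of equilibria of the autonomous network grows exponentially with $N$ in the chaotic phase \cite{WT}.

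The goal of this paper is to prove that {\it unbounded stochastic inputs make the Gaussian echo state network $L^p$-universal at every spectral radius, over an infinite time horizon}. The two features that distinguish the setting of \cite{GO20}, namely random inputs and unbounded inputs, become the tools of the proof. An occasional large input almost erases the state. What is left of the old state may grow exponentially afterwards, but during the next $t$ steps it acts only through a number of bits per neuron that is polynomial in $t$. Meanwhile, the random inputs spread the fluctuations of the network over exponentially many directions. Polynomially many bits cannot bias that many directions, and so the network behaves typically for most inputs.

There are two main statements, both for the inputs described in Assumption~\ref{as:input}. Theorem~\ref{thm:MF} shows that the mean-field equations hold at all sufficiently late times, from every initial state that does not anticipate the input noise. Theorem~\ref{thm:univ} deduces universality, with one linear readout that serves all of these times and initial states. We then check that for large $g$ the states do not synchronize within any time that is independent of $N$, and that the readout can be learned online. Bounded inputs are not covered by these results.

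\section{Preliminaries}

This section fixes the notation, the random network, and the class of inputs.

\subsection{Notation}

The symbol $|\cdot|$ denotes the Euclidean norm. Vectors in $\R^N$ are treated as functions on the set of neurons, endowed with the uniform probability. Thus
\[
\av{x}:=\frac1N\sum_{i=1}^Nx_i,\qquad \av{x,x'}:=\frac1N\sum_{i=1}^Nx_ix_i',\qquad \|x\|:=\av{x,x}^{1/2},
\]
and the joint law of several vectors is the empirical law of their components. The same symbols are used in the space $L^2(\pi)$ of any other probability $\pi$ on a set of neurons. The matrix of inner products of $x_1,\dots,x_m$ is $\Gram(x_1,\dots,x_m)$.

Expectations over the inputs, with the weights frozen, are denoted by $\E$, and $\|\cdot\|_p$ is the corresponding $L^p$ norm. Expectations over auxiliary variables are denoted by $\EG$, and $G$ is a standard Gaussian variable. For a bounded function $\psi$ and $v\ge0$ we set
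\[
\psi_v(a):=\EG\,\psi(a+\sqrt v\,G),\qquad V(h,v):=\av{(\sigma^2)_v(h)-\sigma_v(h)^2}.
\]
Finally, $\Ent$ is the Shannon entropy and $\KL$ is the relative entropy. We use the standard properties of the latter \cite{DE}: the Donsker--Varadhan formula, the chain rule, joint lower semicontinuity under weak convergence, and Pinsker's inequality.

\subsection{Gaussian echo state networks}

Fix $g,s,b>0$. The entries of $A\in\R^{N\times N}$, $C\in\R^{N\times n}$, and $\zeta\in\R^N$ are independent centered Gaussian variables with variances $g^2/N$, $s^2$, and $b^2$, respectively. They are independent of the inputs. We abbreviate $c(\bz):=C\bz+\zeta$. A property of the weights holds {\it with overwhelming probability} if, for some $\alpha>0$, its probability is at least $1-e^{-\alpha N}$ for all large $N$. An example is the operator norm bound $\|A\|\le3g$.

The {\it expressions} in a list of vectors are defined recursively. Each member of the list is an expression. If $e_1,\dots,e_k$ are expressions and $f:\R^k\to\R$ is bounded and Lipschitz, then $w=f(e_1,\dots,e_k)$, evaluated componentwise, is an expression, and so is $Aw$. Expressions of the form $w$ are called {\it bounded}. The functions used in an expression do not depend on $N$. A {\it probe} is a bounded expression in $\zeta$ and the columns of $C$. Our readouts will be probes divided by $N$.

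\subsection{Stochastic inputs and the $L^p$ criterion}

\begin{assumption}\label{as:input}
The input has the form $\bZ_t=\Gamma(S_t,U_t)$, $t\in\Z$, where $S$ is a stationary process, $U$ is an i.i.d.\ sequence independent of $S$, both take values in Polish spaces, and $\Gamma$ is measurable. Moreover, $\E|\bZ_0|<\infty$, and the conditional law $\nu_t$ of $\bZ_t$ given $S$ almost surely has unbounded support.
\end{assumption}

No ergodicity or mixing is required of $S$. The assumption holds for integrable i.i.d.\ inputs with unbounded support. It also holds for $\bZ_t=S_t+\delta U_t$, where $S$ is any integrable stationary signal, $U_t$ is standard Gaussian, and $\delta>0$.

As in \cite{GO20}, a measurable functional $H:(\R^n)^{\Z_-}\to\R$, where $\Z_-=\{\dots,-1,0\}$, determines the causal and time-invariant filter $U_H(\bZ)_t:=H(\dots,\bZ_{t-1},\bZ_t)$. It is called $p$-integrable if $\|U_H(\bZ)_0\|_p<\infty$.

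Without the echo state property, the input does not determine the state. For given weights, we call a solution $(X_t)_{t\ge0}$ of \eqref{eq:ESN} with input $\bZ$ {\it admissible} if $X_0\in[-1,1]^N$ and $(X_0,S)$ is independent of $(U_t)_{t\ge1}$. The initial state may therefore depend on the weights, on the past inputs, and on the whole latent process. For a quantity $D_t$ computed from the inputs and the states we write
\begin{equation}\label{eq:norm}
\|D_t\|_{p,T}:=\sup_{X\ \mathrm{admissible}}\ \sup_{t\ge T}\ \|D_t\|_p .
\end{equation}
This is the filter norm of \cite{GO20}, with a washout period $T$ and an additional supremum over initial states.

\section{$L^p$-universality results}

We first construct limits of large networks that keep track of an arbitrary initial state. These limits are used to prove the mean-field equations, from which universality follows. Six auxiliary lemmas are proved in the appendix.

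\subsection{Networks with infinitely many neurons}

Consider a probability space $(I,\pi)$ for which $\LL:=L^2(\pi)$ is separable, an operator $A$ on $\LL$ with $\|A\|\le3g$, and independent centered Gaussian variables
\[
\Xi=(C_1,\dots,C_n,\zeta,\omega_1,\omega_2,\dots)
\]
on $I$, with variances $s^2,\dots,s^2,b^2,1,1,\dots$. The $\omega_i$ are a supply of auxiliary randomness for the proofs and do not enter the dynamics. Expressions, probes, and the recursion \eqref{eq:ESN} make sense in $\LL$.

For a random variable $Y$ on $I$ with finitely many values, let $\LL(Y)$ be the closure of the bounded expressions in $Y$ and $\Xi$. It is the smallest $A$-invariant subspace that contains $Y$ and $\Xi$ and is the $L^2$ space of a sub-$\sigma$-algebra. For constant $Y$ we denote it by $\LL_0$. We say that $(I,\pi,A,\Xi)$ is a {\it limit network} if
\begin{equation}\label{eq:ent}
\KL\Big(\law(\Xi',Ax_1,\dots,Ax_m)\ \Big\|\ \law(\Xi')\otimes\mathcal N\big(0,g^2\Gram(x_1,\dots,x_m)\big)\Big)\le\Ent(Y)
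\end{equation}
for every such $Y$, all $x_1,\dots,x_m\in\LL(Y)$, and every finite subfamily $\Xi'$ of $\Xi$. In words, $A$ can fail to act in a Gaussian way only to the extent that information has been spent on choosing its arguments. The ideas of passing to a limit operator and of constraining it by counting inequalities are borrowed from Backhausz and Szegedy \cite{BS19,BS22}.

\begin{proposition}\label{prop:limit}
Let $\mathcal B_N$ be events concerning the weights, with $\limsup_N N^{-1}\log\operatorname{Prob}(\mathcal B_N)=0$. Attach a vector $x_0\in[-1,1]^N$ to each realization in $\mathcal B_N$. Then there are realizations in $\mathcal B_{N_j}$, with $N_j\to\infty$, and a limit network with an element $x_0\in\LL$, $|x_0|\le1$, such that the joint law of any finitely many expressions in $x_0,C,\zeta$ converges to their joint law in the limit network.
\end{proposition}

\begin{proof}
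Adjoin independent standard Gaussian vectors $\omega_1,\omega_2,\ldots\in\R^N$ to the weights. Fix a countable family $\Fc$ of bounded Lipschitz functions of finitely many variables, closed under rational linear combinations and under reindexing of the variables, such that every bounded continuous function is the locally uniform limit of a uniformly bounded sequence in $\Fc$. Call an expression rational if it uses only functions in $\Fc$.

Enumerate the following countably many events: $\|A\|\le3g$; a given member of $\Xi$ has norm at most twice its standard deviation; the conclusion of Lemma~\ref{lem:count} holds for given rational expressions, $\Yc=\{1,\dots,k\}$, $\varphi\in\Fc$, and rational $\varepsilon$. Each has overwhelming probability. We can hence choose $N_j\to\infty$ and realizations in $\mathcal B_{N_j}$ that belong to the first $j$ events.

Every rational expression in $x_0$ and $\Xi$ has bounded norm along this sequence. After passing to a subsequence, their joint law converges to a probability $\pi$ on the product $I$ of one copy of $\R$ for each of them. The bounded rational expressions are dense in $\LL=L^2(\pi)$. On them, $w\mapsto Aw$ is linear over the rationals, and $\|Aw\|\le3g\|w\|$ by Fatou's lemma. This map therefore extends to an operator on $\LL$.

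Say that vectors $e_j\in\R^{N_j}$ tend to a random variable $e$ on $I$ if, for each $\varepsilon>0$, some bounded rational expression $w$ satisfies $\av{|e-w|\wedge1}<\varepsilon$ in the limit and $\av{|e_j-w|\wedge1}<\varepsilon$ for all large $j$. This implies joint convergence in law. It is preserved by continuous functions of finitely many sequences. By the operator norm bound, it is also preserved when $A$ is applied to a uniformly bounded sequence. This proves the assertion on expressions.

Any $Y$ with values in $\{1,\dots,k\}$ is the limit of vectors $y_j$ with values in the same set, as one sees by rounding its approximants and taking a diagonal sequence. Pass to the limit in Lemma~\ref{lem:count} with $y=y_j$ and take the supremum over $\varphi\in\Fc$. For constant $Y$, the Donsker--Varadhan formula shows that $\Xi$ has the required law. For general $Y$, it gives \eqref{eq:ent} for bounded rational expressions in $Y$ and $\Xi$. These are dense in $\LL(Y)$, and lower semicontinuity completes the proof.
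\end{proof}

\begin{remark}\label{rem:probes}
On $\LL_0$ the relative entropy in \eqref{eq:ent} vanishes. By induction on their construction, probes thus have the same joint law in all limit networks. Proposition~\ref{prop:limit} then shows that the Gram matrix of finitely many probes lies, with overwhelming probability, in any prescribed neighborhood of a deterministic limit. This is the known finite-horizon mean-field theory \cite{MS,Yang}.
\end{remark}

\subsection{The mean-field equations at all times}

Fix probes $w_1,\dots,w_r$, where $r\ge0$, and bounded Lipschitz functions $f:\R^{n+1+r}\to\R$ and $\psi:\R\to\R$. Write
\[
P:=(C,\zeta,Aw_1,\dots,Aw_r),\qquad \av{\mathbf w,x}:=(\av{w_1,x},\dots,\av{w_r,x}).
\]
Given a state $x$, let $(G_0,\dots,G_r)$ be centered Gaussian with covariance $g^2\Gram(x,w_1,\dots,w_r)$. Let $(C^*,\zeta^*)$ be independent of it and distributed as a row of $(C,\zeta)$. The mean-field prediction for $\av{f(P),\psi(Ax+c(\bz))}$ is
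\begin{equation}\label{eq:M}
M(\|x\|^2,\av{\mathbf w,x},\bz):=\EG\big[f(C^*,\zeta^*,G_1,\dots,G_r)\,\psi(G_0+C^*\bz+\zeta^*)\big].
\end{equation}
Since $f$ and $\psi$ are bounded and Lipschitz, $M$ is uniformly continuous in the covariance on bounded sets, uniformly in $\bz$. The error of the prediction is
\[
\Delta(x,\bz):=\big|\av{f(P),\psi(Ax+c(\bz))}-M(\|x\|^2,\av{\mathbf w,x},\bz)\big|.
\]
For $f=1$ and $\psi=\sigma^2$, the equation $\Delta=0$ is the variance recursion of \cite{MSS,Massar}. When $\psi=\sigma$ and $w_1$, $f(P)$ are consecutive states of a reference run started at zero, it is the recursion that defines the recurrent kernel \cite{HS,Dong}.

Lemma~\ref{lem:theta} assigns to each law $\nu$ on $\R^n$ a number $\theta(\nu)\in(0,1]$, which is smaller than one if $\nu$ has unbounded support. It bounds the alignment between the fluctuations of the network under two independent inputs with law $\nu$. The next proposition is the core of the paper. Its point is that the required closeness to $\LL_0$ does not depend on the horizon $T$.

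\begin{proposition}\label{prop:reset}
Suppose that $|f|,|\psi|\le1$, and let $\kappa\in(0,1/4)$ and $\varepsilon>0$. For every sufficiently large integer $\ell$, the following holds in all limit networks. Let $\bZ_1,\bZ_2,\dots$ be independent, with laws $\nu_t$ such that
\begin{equation}\label{eq:eligible}
\prod_{k=1}^t\theta(\nu_k)\le e^{-11\kappa t}\quad\text{for all }t>\ell,\qquad
\sum_{t\ge1}\nu_t\Big(|\bz|>\frac{\kappa(t+\ell)}{4s}\Big)\le\varepsilon .
\end{equation}
Let $x_0\in\LL$ and $y\in\LL_0$ satisfy $|x_0|,|y|\le1$, $\|y\|\ge\|\sigma(\zeta)\|$, and $\|x_0-y\|\le e^{-12\ell^2}$. Then the trajectory started at $x_0$ satisfies
\[
\E\,\Delta(x_{T-1},\bZ_T)\le3\varepsilon\qquad\text{for every }T\ge\ell+2 .
\]
\end{proposition}

\begin{proof}
Throughout, $j:=t+\ell$. All requirements that $\ell$ be large are independent of $t$, $T$, the laws $\nu_t$, and the limit network. Set
\[
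\beta_t:=e^{-\kappa j},\qquad \gamma_t:=\prod_{k=1}^te^{\kappa}\theta(\nu_k).
\]
Then $\gamma_t\le e^{-10\kappa t}\le e^{-5\kappa j}$ for $t>\ell$.

\textit{Step 1: Revealing the initial state gradually.} For $t\le\ell$ put $y_t:=y$, $\LL_t:=\LL_0$, and $B_t:=0$. For $t>\ell$, let $y_t$ be $x_0$ rounded towards zero on a dyadic grid with mesh in $(e^{-3j^2}/2,e^{-3j^2}]$, and put $\LL_t:=\LL(y_t)$ and $B_t:=\Ent(y_t)\le4j^2$. The spaces $\LL_t$ increase. For all $t\ge0$ we have $\|x_0-y_t\|\le e^{-3j^2}$ and
\begin{equation}\label{eq:budget}
B_t\gamma_t\le4j^2e^{-5\kappa j}.
\end{equation}
Let $\xi_t\in\LL_t$ be the state at time $t$ of the trajectory started at $y_t$. It is a continuous function of $\bZ_1,\dots,\bZ_t$. Each step of \eqref{eq:ESN} is $3g$-Lipschitz in the state, and so for large $\ell$
\begin{equation}\label{eq:pseudo}
\|\xi_t-x_t\|\le e^{-2j^2},\qquad \|\xi_{t+1}-\sigma(A\xi_t+c(\bZ_{t+1}))\|\le e^{-2j^2}.
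\end{equation}

\textit{Step 2: Separating a mean from a spread-out fluctuation.} We construct closed subspaces $E_t\subset\LL_t$, which do not depend on the realization of the inputs, and decreasing events $\Omega_t$ determined by $\bZ_1,\dots,\bZ_t$. Let $m_t$ be the orthogonal projection of $\xi_t$ onto $E_t$, and put
\[
u_t:=\xi_t-m_t,\quad \hat u_t:=\frac{u_t}{\|u_t\|},\quad v_{t+1}:=g^2\|u_t\|^2,\quad
\bar h_{t+1}:=Am_t+c(\bZ_{t+1}),\quad V_{t+1}:=V(\bar h_{t+1},v_{t+1}).
\]
The construction will ensure that
\begin{align}
&\E\big[\one_{\Omega_t}\av{\hat u_t,e}^2\big]\le\gamma_t\|e\|^2&&\text{for all }e\in\LL,\label{eq:spread}\\
&\|u_t\|\ge\|\sigma(\zeta)\|\,e^{-2\kappa tj}&&\text{on }\Omega_t,\label{eq:size}\\
&\|m_t-\sigma_{v_t}(\bar h_t)\|\le\beta_t\sqrt{V_t},\quad \|u_t\|\ge(1-\beta_t)\sqrt{V_t}&&\text{on }\Omega_t,\ t\ge1.\label{eq:means}
\end{align}
At time zero, take $E_0=\{0\}$ and let $\Omega_0$ be the sure event, so that $m_0=0$ and $u_0=y$.

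Suppose that time $t$ has been treated. Let
\[
\Omega':=\Omega_t\cap\{|\bZ_{t+1}|\le\kappa(j+1)/(4s)\}.
\]
Since $\|\bar h_{t+1}\|\le3g+b+s|\bZ_{t+1}|$, Lemma~\ref{lem:theta} and \eqref{eq:size} give, on $\Omega'$ and for large $\ell$,
\begin{equation}\label{eq:Vlow}
\sqrt{V_{t+1}}\ge e^{-\kappa j}\sqrt{v_{t+1}}\ge2e^{-2\kappa j}\|u_t\|\ge e^{-j^2}.
\end{equation}
Let $\Sc$ be the $\sigma$-algebra on $I$ generated by $\Xi$ and $AE_t$, and let $\Pi$ be the orthogonal projection onto $L^2(\Sc)\subset\LL_t$. For every input, $\bar h_{t+1}$ is $\Sc$-measurable. Lemma~\ref{lem:HS} provides an isonormal map $\Gc$ on $\LL_t\ominus E_t$, independent of $\Sc$, such that the squared Hilbert--Schmidt norm of $g^{-1}A-\Gc$ is at most $2B_t$. By \eqref{eq:spread},
\begin{equation}\label{eq:d}
\E[\one_{\Omega_t}d_t^2]\le2B_t\gamma_t,\qquad\text{where }d_t:=\|(g^{-1}A-\Gc)\hat u_t\|.
\end{equation}
Define an ideal field, its normalized fluctuation, and the actual normalized fluctuation by
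\[
h^*_{t+1}:=\bar h_{t+1}+\sqrt{v_{t+1}}\,\Gc\hat u_t,\qquad
R^*:=\frac{(1-\Pi)\sigma(h^*_{t+1})}{\sqrt{V_{t+1}}},\qquad
R:=\frac{(1-\Pi)\xi_{t+1}}{\sqrt{V_{t+1}}}.
\]
Then $\Pi\sigma(h^*_{t+1})=\sigma_{v_{t+1}}(\bar h_{t+1})$ and $\|R^*\|=1$. Put $\eta:=\|\xi_{t+1}-\sigma(h^*_{t+1})\|/\sqrt{V_{t+1}}$, so that
\begin{equation}\label{eq:compare}
\|R-R^*\|\le\eta,\qquad \|\Pi\xi_{t+1}-\sigma_{v_{t+1}}(\bar h_{t+1})\|\le\eta\sqrt{V_{t+1}} .
\end{equation}
By \eqref{eq:pseudo} and \eqref{eq:Vlow}, we have $\eta\le e^{\kappa j}d_t+e^{-j^2}$ on $\Omega'$. Hence \eqref{eq:budget} and \eqref{eq:d} yield
\begin{equation}\label{eq:eta}
\E[\one_{\Omega'}\eta^2]\le17j^2e^{-3\kappa j}.
\end{equation}

We next show that the new input spreads the ideal fluctuation. Write $\theta:=\theta(\nu_{t+1})$. Let $\phi$ be a real function of $\bZ_1,\dots,\bZ_{t+1}$ that vanishes outside $\Omega'$ and has $\E\phi^2\le1$. Put $F:=\E[\phi R^*\mid\bZ_1,\dots,\bZ_t]$. The definition of $\theta$, used with $a=Am_t+\zeta$, and the Cauchy--Schwarz inequality give
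\[
\|F\|^2\le\theta\,\E[\phi^2\mid\bZ_1,\dots,\bZ_t].
\]
Lemma~\ref{lem:hermite} applies to $F$ and shows that $\|\E[\phi R^*]\|^2\le\theta\gamma_t$. By duality,
\begin{equation}\label{eq:ideal}
\E\big[\one_{\Omega'}\av{R^*,e}^2\big]\le\theta\gamma_t\|e\|^2\qquad\text{for all }e\in\LL.
\end{equation}

The actual fluctuation may violate this bound in some directions, which we now move into the mean. Let $Q$ be the spectral projection of the trace class operator $\E[\one_{\Omega'}R\otimes R]$ for the eigenvalues above $e^{\kappa/2}\theta\gamma_t$. It has finite rank, and its range lies in $\LL_{t+1}\ominus L^2(\Sc)$. By \eqref{eq:ideal},
\[
\E[\one_{\Omega'}\|QR^*\|^2]\le\theta\gamma_t\operatorname{rank}Q\le e^{-\kappa/2}\,\E[\one_{\Omega'}\|QR\|^2].
\]
The triangle inequality and \eqref{eq:compare} therefore imply
\begin{equation}\label{eq:Q}
\E[\one_{\Omega'}\|QR\|^2]\le(1-e^{-\kappa/4})^{-2}\,\E[\one_{\Omega'}\eta^2].
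\end{equation}
Set
\[
E_{t+1}:=L^2(\Sc)\oplus\operatorname{ran}Q,\qquad \Omega_{t+1}:=\Omega'\cap\{\eta+\|QR\|\le\beta_{t+1}\}.
\]
Then
\[
m_{t+1}=\Pi\xi_{t+1}+\sqrt{V_{t+1}}\,QR,\qquad u_{t+1}=\sqrt{V_{t+1}}\,(1-Q)R.
\]
Property \eqref{eq:means} at time $t+1$ follows from \eqref{eq:compare}, and \eqref{eq:size} then follows from \eqref{eq:Vlow}. By the choice of $Q$, the left-hand side of \eqref{eq:spread} at time $t+1$ is at most $(1-\beta_{t+1})^{-2}e^{\kappa/2}\theta\gamma_t\|e\|^2$. For large $\ell$ this is at most $\gamma_{t+1}\|e\|^2$, which completes the induction.

By \eqref{eq:eta}, \eqref{eq:Q}, and Markov's inequality, $\P(\Omega'\setminus\Omega_{t+1})\le K_\kappa j^2e^{-\kappa j}$, where $K_\kappa$ depends only on $\kappa$. Summing over $t$ and using \eqref{eq:eligible}, we obtain
\begin{equation}\label{eq:loss}
\P(\Omega_{T-1})\ge1-\varepsilon-o(1).
\end{equation}
Here and below, $o(1)$ tends to zero as $\ell\to\infty$, uniformly in $T$, the laws $\nu_t$, and the limit network.

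\textit{Step 3: Identifying the mean.} Fix an input in $\Omega_{T-1}$. By \eqref{eq:means}, the sequences $m_t$ and $v_t$ satisfy the hypotheses of Lemma~\ref{lem:shadow}. By \eqref{eq:Vlow},
\[
\sum_{t=1}^{T-1}\beta_t\log\frac1{\beta_tV_t}\le\sum_{j>\ell}3j^2e^{-\kappa j}=o(1).
\]
Since $\|m_{T-1}\|^2+v_T/g^2=\|\xi_{T-1}\|^2$, that lemma gives
\begin{equation}\label{eq:final}
\big|\av{f(P),\psi_{v_T}(\bar h_T)}-M(\|\xi_{T-1}\|^2,\av{\mathbf w,m_{T-1}},\bZ_T)\big|=o(1)\qquad\text{on }\Omega_{T-1}.
\end{equation}
It remains to compare these two terms with those in $\Delta(x_{T-1},\bZ_T)$. As $T-1>\ell$, both $\gamma_{T-1}$ and $B_{T-1}\gamma_{T-1}$ are $o(1)$. The following quantities hence have mean square $o(1)$ on $\Omega_{T-1}$:
\begin{itemize}
\item $\|Ax_{T-1}+c(\bZ_T)-h_T^*\|$, by \eqref{eq:pseudo} and \eqref{eq:d};
\item $\av{f(P),\psi(h_T^*)-\psi_{v_T}(\bar h_T)}$, by Lemma~\ref{lem:hermite} and duality, applied for each value of $\bZ_T$;
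\item $\|x_{T-1}-\xi_{T-1}\|$ and $\av{\mathbf w,u_{T-1}}$, by \eqref{eq:pseudo} and \eqref{eq:spread}.
\end{itemize}
Since $\psi$ is Lipschitz and $M$ is uniformly continuous, \eqref{eq:final} yields $\E[\one_{\Omega_{T-1}}\Delta(x_{T-1},\bZ_T)]=o(1)$. The claim follows from \eqref{eq:loss} and $\Delta\le2$.
\end{pro}

\begin{theorem}\label{thm:MF}
Let $g,s,b>0$ and $p\in[1,\infty)$, and let $\bZ$ satisfy Assumption~\ref{as:input}. For any probes $w_1,\dots,w_r$, bounded Lipschitz functions $f,\psi$, and $\varepsilon>0$, there is an integer $T$, independent of $N$, such that with overwhelming probability
\[
\|\Delta(X_{t-1},\bZ_t)\|_{p,T}<\varepsilon .
\]
\end{theorem}

\begin{proof}
We may assume that $|f|,|\psi|\le1$. As $\Delta\le2$, it is enough to treat $p=1$ and to obtain the bound $12\varepsilon$.

\textit{Step 1: Waiting for a large input.} Call a time $k$ eligible if the laws $(\nu_{k+t})_{t\ge1}$ satisfy \eqref{eq:eligible}. This is a property of $S$. The stationary sequence $\log\theta(\nu_t)$ is strictly negative by Lemma~\ref{lem:theta}. By Birkhoff's theorem, its averages converge almost surely to a limit in $[-\infty,0)$. Since $\E|\bZ_0|<\infty$, the expectation of the series in \eqref{eq:eligible} tends to zero as $\ell\to\infty$. We can thus fix a small $\kappa$, and then a large $\ell$, such that Proposition~\ref{prop:reset} applies and time zero is eligible with probability at least $1-\varepsilon$.

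In any limit network, for $\|x\|\le1$ and $a>0$,
\[
\pi(|Ax|>a)\le\frac{9g^2}{a^2},\qquad \pi(|c(\bz)|\le2a)\le\frac{2a}{s|\bz|}.
\]
Outside these two sets, $|\sigma(Ax+c(\bz))-\sigma(c(\bz))|\le1-\sigma(a)$. Hence there is a number $\rho$ such that
\begin{equation}\label{eq:erase}
\|\sigma(Ax+c(\bz))-\sigma(c(\bz))\|\le e^{-12\ell^2}\qquad\text{whenever }\|x\|\le1\text{ and }|\bz|\ge\rho .
\end{equation}
The vector $y=\sigma(c(\bz))$ belongs to $\LL_0$. It satisfies $\|y\|\ge\|\sigma(\zeta)\|$ because $c(\bz)$ is centered Gaussian with variance at least $b^2$.

By Poincar\'e recurrence, the series $\sum_{k\ge1}\one_{\{k\text{ eligible}\}}\,\nu_k(|\bz|\ge\rho)$ diverges almost surely on the event that time zero is eligible. Let $\tau$ be the first eligible $k\ge1$ with $|\bZ_k|\ge\rho$. The Borel--Cantelli lemma, applied conditionally on $S$, gives $\P(\tau<\infty)\ge1-\varepsilon$. Choose $T_1$ such that $e(S):=\P(\tau>T_1\mid S)$ has expectation at most $2\varepsilon$, and set $T:=T_1+\ell+2$.

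Given $S$, the inputs are independent and $\tau$ is a stopping time for them. On $\{\tau\le T_1\}$, condition on the inputs up to time $\tau$ and apply Proposition~\ref{prop:reset} from then on, using \eqref{eq:erase}. In every limit network and from every initial state, we obtain
\begin{equation}\label{eq:limitbound}
\E[\Delta(x_{T-1},\bZ_T)\mid S]\le3\varepsilon+2e(S).
\end{equation}

\textit{Step 2: Finite networks.} For the network with $N$ neurons, define
\[
D_N(S):=\sup_{x_0\in[-1,1]^N}\E[\Delta(x_{T-1},\bZ_T)\mid S].
\]
For each fixed $S$, the inequality
\begin{equation}\label{eq:finitebound}
D_N(S)\le4\varepsilon+2e(S)
\end{equation}
holds with overwhelming probability. Indeed, suppose it does not, and apply Proposition~\ref{prop:limit} to violating weights and initial states. For each input sequence the states are expressions in $x_0,C,\zeta$, so $\Delta(x_{T-1},\bZ_T)$ converges to its value in the limit network. Dominated convergence then contradicts \eqref{eq:limitbound}.

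Choose $\alpha>0$ so small that, for all $S$ in a set of probability at least $1-\varepsilon$, the inequality \eqref{eq:finitebound} fails with probability at most $e^{-\alpha N}$ for every $N\ge1/\alpha$. By Fubini's theorem and Markov's inequality, the weights are, with overwhelming probability, such that \eqref{eq:finitebound} fails only on a set of $S$ of probability at most $2\varepsilon$. For such weights, $\E D_N(S)\le12\varepsilon$.

Finally, let $X$ be admissible and $t\ge T$. The pair $(X_{t-T},S)$ is independent of $(U_k)_{k>t-T}$. Conditioning on this pair and using stationarity gives $\E\,\Delta(X_{t-1},\bZ_t)\le\E D_N(S)\le12\varepsilon$.
\end{proof}

\subsection{Universality with linear readouts}

\begin{theorem}\label{thm:univ}
Let $g,s,b>0$ and $p\in[1,\infty)$, let $\bZ$ satisfy Assumption~\ref{as:input}, and let $H$ be a $p$-integrable measurable functional. For every $\varepsilon>0$ there are $T$ and $B$, independent of $N$, such that with overwhelming probability the Gaussian network \eqref{eq:ESN} admits a readout $W\in\R^N$ with $\max_i|W_i|\le B/N$ and
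\begin{equation}\label{eq:univ}
\sup_{X\ \mathrm{admissible}}\ \sup_{t\ge T}\ \big\|U_H(\bZ)_t-W^\top X_t\big\|_p<\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
Call a quantity $D_t$ readable if, for each $\varepsilon>0$, there are a probe $w$ and a time $T$ such that $\|D_t-\av{w,X_t}\|_{p,T}<\varepsilon$ with overwhelming probability. It suffices to show that $U_H(\bZ)_t$ is readable, since one can then take $W=w/N$.

\textit{Step 1.} We show that $F(\bZ_t,\av{\mathbf w,X_{t-1}})$ is readable for any probes $w_1,\dots,w_r$ and any bounded continuous function $F$.

In the notation of \eqref{eq:M}, put $P^*:=(C^*,\zeta^*,G_1,\dots,G_r)$ and $h^*:=G_0+C^*\bz+\zeta^*$. The variance of $h^*$ and its covariance with $P^*$ are
\[
v=g^2\|x\|^2+s^2|\bz|^2+b^2,\qquad \mathbf k=(s^2\bz,\ b^2,\ g^2\av{\mathbf w,x}).
\]
If $K_N$ is the covariance matrix of $P^*$, completing the square gives
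\begin{equation}\label{eq:tilt}
\EG\big[e^{\lambda\cdot P^*}\sigma(h^*)\big]=e^{\lambda^\top K_N\lambda/2}\,\sigma_v(\lambda\cdot\mathbf k),\qquad\lambda\in\R^{n+1+r}.
\end{equation}
Let $\delta>0$. Lemma~\ref{lem:dense} provides finitely many $\alpha_i$ and $\lambda_i$, independent of $N$, such that
\[
\Big|F(\bz,\av{\mathbf w,x})-\sum_i\alpha_i\sigma_v(\lambda_i\cdot\mathbf k)\Big|\le\delta(1+|\bz|)^{1/p}
\]
for all $\bz$ and all $x\in[-1,1]^N$. The matrices $K_N$ are uniformly bounded and, by Remark~\ref{rem:probes}, concentrate at a deterministic matrix $K$. The function
\[
f(\mathbf a):=\sum_i\alpha_i\exp\big(\min\{\lambda_i\cdot\mathbf a,L\}-\lambda_i^\top K\lambda_i/2\big)
\]
is bounded and Lipschitz. Take $\psi=\sigma$. If $L$ is large, \eqref{eq:tilt} shows that with overwhelming probability
\[
\big|F(\bz,\av{\mathbf w,x})-M(\|x\|^2,\av{\mathbf w,x},\bz)\big|\le2\delta(1+|\bz|)^{1/p}\qquad\text{for all }x,\bz.
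\]
Theorem~\ref{thm:MF} now gives a time $T$ such that, with overwhelming probability,
\[
\big\|F(\bZ_t,\av{\mathbf w,X_{t-1}})-\av{f(P),X_t}\big\|_{p,T}\le2\delta(1+\E|\bZ_0|)^{1/p}+\delta .
\]
Since $f(P)$ is a probe, the claim follows.

\textit{Step 2.} We show by induction on $k$ that $F(\sigma(\bZ_t),\dots,\sigma(\bZ_{t-k}))$ is readable for every bounded Lipschitz $F$. The case $k=0$ is Step~1 with $r=0$. For $k\ge1$, the induction hypothesis provides probes $w_1,\dots,w_{nk}$ for which $\av{\mathbf w,X_{t-1}}$ approximates $(\sigma(\bZ_{t-1}),\dots,\sigma(\bZ_{t-k}))$ as closely as desired in the norm \eqref{eq:norm}, for some $T$ and with overwhelming probability. Apply Step~1 to $(\bz,\mathbf y)\mapsto F(\sigma(\bz),\mathbf y)$ and use the Lipschitz property of $F$.

\textit{Step 3.} As in \cite{GO20}, martingale convergence shows that $U_H(\bZ)_0$ is an $L^p$ limit of functions of finitely many inputs. Since $\sigma$ is injective, these are in turn $L^p$ limits of the functions considered in Step~2. By stationarity, the approximation error is the same at all times. Thus $U_H(\bZ)_t$ is readable.
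\end{proof}

\begin{remark}
Let $(X_t)_{t\in\Z}$ be a solution such that $(X_t,S)$ is independent of $(U_k)_{k>t}$ for every $t$. Shifting time in \eqref{eq:univ} gives
\[
\sup_{t\in\Z}\|U_H(\bZ)_t-W^\top X_t\|_p<\varepsilon,
\]
with no washout. For i.i.d.\ inputs, this applies to the stationary solution associated with any invariant distribution of the state, and the readout is the same for all of them.
\end{remark}

\subsection{An alternative viewpoint}

Theorem~\ref{thm:univ} implies that the output forgets the initial state, up to a small error, within a time that is independent of $N$. The state itself need not do so. The following version of the classical two-trajectory computation \cite{MSS} makes this precise for our inputs.

\begin{proposition}
Let $s,b>0$ and let $\bZ$ satisfy Assumption~\ref{as:input}. Let $X$ and $X'$ be the solutions started at $(1,\dots,1)$ and $(-1,\dots,-1)$, driven by the same input. There is a $g_0$ such that, for every $g\ge g_0$ and every fixed $t$,
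\[
\E\|X_t-X_t'\|^2\ge\frac1{3g^2}
\]
with a probability over the weights that tends to one as $N\to\infty$.
\end{proposition}

\begin{proof}
For fixed inputs all of these states are probes. By Remark~\ref{rem:probes}, $\|X_t-X_t'\|^2$ converges in probability to a number $D_t$. In the limit, the two arguments of $\sigma$ at time $t$ are jointly Gaussian and, by induction, have equal variances. They can therefore be written as $a\pm a'$, with $a$ and $a'$ independent and centered,
\[
\EG a^2\le g^2+s^2|\bZ_t|^2+b^2,\qquad \EG a'^2=g^2D_{t-1}/4.
\]
When $|a|\le1$, we have $|\sigma(a+a')-\sigma(a-a')|\ge2\sigma'(2)(|a'|\wedge1)$. For $g\ge1$, the numbers $L_t:=g^2D_t\wedge1$ consequently satisfy
\[
L_0=1,\qquad L_t\ge1\wedge\frac{\alpha g\,L_{t-1}}{1+|\bZ_t|},
\]
where $\alpha>0$ depends only on $s$ and $b$. Thus $L_t=1$ unless, for some $i\le t$, the average of $\log(1+|\bZ_k|)$ over $t-i<k\le t$ exceeds $\log(\alpha g)$. By the maximal ergodic inequality, this has probability at most $1/2$ when $g$ is large, uniformly in $t$. Hence $\E D_t\ge1/(2g^2)$, and dominated convergence gives the result.
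\end{proof}

\subsection{Learning of stationary time series models}

The bound on $W$ in Theorem~\ref{thm:univ} allows the readout to be learned from a number of observations that does not grow with the network. We use the least mean squares rule and its classical analysis \cite{CLW}.

\begin{corollary}
In the setting of Theorem~\ref{thm:univ} with $p=2$, define $\widehat W_T:=0$ and
\[
e_t:=U_H(\bZ)_t-\widehat W_t^\top X_t,\qquad \widehat W_{t+1}:=\widehat W_t+\frac{e_t}{2N}X_t,\qquad t\ge T .
\]
With overwhelming probability, for all admissible solutions and all $k\ge1$,
\[
\frac1k\sum_{t=T}^{T+k-1}\E e_t^2\le2\varepsilon^2+\frac{4B^2}{k}.
\]
\end{corollary}

\begin{proof}
Put $e_t^*:=U_H(\bZ)_t-W^\top X_t$ and $a_t:=\|N(\widehat W_t-W)\|^2$. Then $a_T\le B^2$ and
\[
a_{t+1}-a_t=e_t(e_t^*-e_t)+\tfrac14e_t^2\|X_t\|^2\le\tfrac12(e_t^*)^2-\tfrac14e_t^2 .
\]
Sum over $t$, take expectations, and use \eqref{eq:univ}.
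\end{proof}

These results apply in two common situations. The first is that of the strong time series models discussed in \cite{GO20}, such as causal stationary ARMA and GARCH processes with finite variance. If the innovations are integrable and have unbounded support, a large Gaussian reservoir driven by them approximates the model in $L^2$, at any $g>0$.

In the second situation the input is the observed series. It may be a stochastic volatility model $Z_t=e^{S_t}U_t$, or a stationary trajectory of a dynamical system measured with Gaussian noise. When the series is square integrable and satisfies Assumption~\ref{as:input}, Theorem~\ref{thm:univ} applies to its optimal forecast given the infinite past.

\section{Conclusion}

We have proved that the $\tanh$ echo state network with independent Gaussian weights is $L^p$-universal at every positive spectral radius, for integrable stationary inputs that contain conditionally independent noise with unbounded support. One linear readout serves all late times and all initial states that do not anticipate this noise. For such inputs, the approximation property that \cite{GO20} obtains from a specially designed reservoir is shared by almost all large random ones, and it does not require the states to synchronize during the washout.

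The results are qualitative. The washout period in the proof includes the waiting time for a very large input, and we give no bound on the number of neurons. They therefore say nothing about which spectral radius is the most efficient. We leave open whether Theorem~\ref{thm:univ} holds for nondegenerate bounded inputs, and whether it holds for weights that are not Gaussian.

\appendix[Auxiliary Lemmas]

The first lemma combines Gaussian conditioning \cite{Bolthausen,BM} with a count of the possible choices of a vector. It is a variant of the large deviation upper bounds in \cite{BAG,MS}. Here $\Xi$ consists of the columns of $C$, the vector $\zeta$, and independent standard Gaussian vectors $\omega_i\in\R^N$.

\begin{lemma}\label{lem:count}
Let $\Yc\subset\R$ be finite, let $\Xi'$ be a finite subfamily of $\Xi$, and let $w_1,\dots,w_m$ be bounded expressions in $\Xi'$ and a vector $y$. Let $\varphi$ be bounded and Lipschitz, and let $\varepsilon>0$. With overwhelming probability, every $y\in\Yc^N$ satisfies
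\[
\av{\varphi(\Xi',Aw_1,\dots,Aw_m)}\le\log\EG\,e^{\varphi(\Xi^*,\mathbf G)}+\Ent(y)+\varepsilon .
\]
Here $\Xi^*$ is distributed as a row of $\Xi'$, the vector $\mathbf G\sim\mathcal N(0,g^2\Gram(w_1,\dots,w_m))$ is independent of it, and $\Ent(y)$ is the entropy of the empirical law of $y$.
\end{lemma}

\begin{proof}
After enlarging and reordering the list, we may assume that each $w_k$ is a function of $y,\Xi',Aw_1,\dots,Aw_{k-1}$. Fix $y$ and let $N\ge m$. Gram--Schmidt orthogonalization gives $w_k=\sum_{i\le k}L_{ki}e_i$ with $e_1,\dots,e_m$ orthonormal. When a residual vanishes, we choose the next unit vector by any measurable rule.

The vector $e_k$ is a function of $\Xi',Ae_1,\dots,Ae_{k-1}$. Conditionally on these, the restriction of $A$ to the orthogonal complement of $e_1,\dots,e_{k-1}$ retains its Gaussian law. Hence the vectors $g^{-1}Ae_k$ have independent standard Gaussian entries and are independent of each other and of $\Xi'$. It follows that the $i$th row of $(Aw_1,\dots,Aw_m)$ equals $gL\mathbf n_i$, where the $\mathbf n_i\in\R^m$ are independent standard Gaussian vectors, independent of $\Xi'$. The random matrix $L$ satisfies $LL^\top=\Gram(w_1,\dots,w_m)$ and lies in a fixed compact set.

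Put $\Lambda(L):=\log\EG\,e^{\varphi(\Xi^*,gL\mathbf n)}$. Since $\varphi$ is bounded and Lipschitz, the compact set can be covered by finitely many cells $O_1,\dots,O_J$ so small that
\[
\EG\exp\sup_{L\in O_i}\big[\varphi(\Xi^*,gL\mathbf n)-\Lambda(L)\big]\le e^{\varepsilon/2}\qquad\text{for each }i.
\]
By independence of the rows, $\exp(N[\av{\varphi}-\Lambda(L)])$ has expectation at most $Je^{\varepsilon N/2}$. The stated inequality thus fails at $y$ with probability at most $Je^{-\varepsilon N/2}e^{-N\Ent(y)}$. Sum over $y$, using the standard type-counting bound $\sum_ye^{-N\Ent(y)}\le(N+1)^{|\Yc|}$.
\end{proof}

An {\it isonormal map} on a closed subspace of $\LL$ is a linear isometry into $\LL$ whose values are centered and jointly Gaussian. We use Talagrand's inequality \cite{Talagrand} in dimension one: if a real random variable $a$ has a density and $G$ is its increasing rearrangement into a standard Gaussian variable, then
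\[
\EG(a-G)^2\le2\KL(\law(a)\,\|\,\mathcal N(0,1)).
\]

\begin{lemma}\label{lem:HS}
In a limit network, let $E\subset\LL(Y)$ be a closed subspace and let $\Sc$ be generated by $\Xi$ and $AE$. There is an isonormal map $\Gc$ on $\LL(Y)\ominus E$, independent of $\Sc$, such that on this subspace
\[
\|g^{-1}A-\Gc\|_{\mathrm{HS}}^2\le2\Ent(Y).
\]
\end{lemma}

\begin{proof}
Let $(e_i')$ and $(e_k)$ be orthonormal bases of $E$ and of $\LL(Y)\ominus E$, and put $a_k:=g^{-1}Ae_k$. Relative entropy on a countable product is the supremum of the relative entropies of the finite marginals. Hence \eqref{eq:ent} holds for the entire family $(\Xi,(Ae_i'),(a_k))$. Under the reference law, the $a_k$ are independent standard Gaussian variables, independent of the rest. The chain rule gives
\[
\sum_k\big\langle\KL\big(\law(a_k\mid\Sc,a_1,\dots,a_{k-1})\,\big\|\,\mathcal N(0,1)\big)\big\rangle\le\Ent(Y).
\]
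In particular, these conditional laws have densities. Let $\Gc e_k$ be the increasing rearrangement of $a_k$ into a standard Gaussian variable, taken conditionally on $\Sc,a_1,\dots,a_{k-1}$. The variables $\Gc e_k$ are independent of each other and of $\Sc$. Talagrand's inequality gives $\sum_k\|a_k-\Gc e_k\|^2\le2\Ent(Y)$.
\end{proof}

\begin{lemma}\label{lem:hermite}
Let $\Gc$ be an isonormal map independent of $\Sc$. Let $\hat u$ be a unit vector in its domain that depends measurably on the inputs. Suppose that, for an event $\Omega$,
\[
\E[\one_\Omega\av{\hat u,e}^2]\le\gamma\|e\|^2\qquad\text{for all }e.
\]
Let $F\in\LL$ depend measurably on the inputs. Suppose that, for each input, $F$ is measurable with respect to $\Sc$ and $\Gc\hat u$, and is orthogonal to $L^2(\Sc)$. Then
\[
\|\E[\one_\Omega F]\|^2\le\gamma\,\E[\one_\Omega\|F\|^2]
\]
whenever the right-hand side is finite.
\end{lemma}

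\begin{proof}
By duality, $\|\E[\one_\Omega\phi\,\hat u]\|^2\le\gamma\,\E[\one_\Omega\phi^2]$ for scalar $\phi$. Applying this to each coordinate gives
\[
\|\E[\one_\Omega\,\hat u\otimes\phi]\|^2\le\gamma\,\E[\one_\Omega\|\phi\|^2]
\]
when $\phi$ takes values in a separable Hilbert space. Expand $F=\sum_{k\ge1}f_k\,\mathrm{He}_k(\Gc\hat u)$ in normalized Hermite polynomials, with $f_k\in L^2(\Sc)$. Terms of different degrees are orthogonal, even for different inputs. The terms of degree $k$ have the same inner products as the tensors $\hat u^{\otimes k}\otimes f_k$. Use the last display with $\phi=\hat u^{\otimes(k-1)}\otimes f_k$ and sum over $k$.
\end{proof}

We now define $\theta$. Consider all $v\in[0,g^2]$ and all joint laws of $(a,C^*)\in\R\times\R^n$ with $\EG a^2\le(3g+b)^2$ and $C^*\sim\mathcal N(0,s^2I_n)$. With $G$ independent of $(a,C^*)$, let
\[
\chi_\bz:=\frac{\sigma(a+C^*\bz+\sqrt v\,G)-\sigma_v(a+C^*\bz)}{\sqrt v},
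\]
which is understood as $\sigma'(a+C^*\bz)\,G$ when $v=0$. Let $k(\bz,\bz')$ be the correlation of $\chi_\bz$ and $\chi_{\bz'}$. For a law $\nu$ on $\R^n$, set
\[
\theta(\nu):=\sup\Big(\iint k(\bz,\bz')^2\,\nu(d\bz)\,\nu(d\bz')\Big)^{1/2},
\]
where the supremum is over $v$ and the joint laws above.

\begin{lemma}\label{lem:theta}
The function $\theta$ is weakly continuous and takes values in $(0,1]$. If $\nu$ has unbounded support, then $\theta(\nu)<1$. Moreover, for $h\in\LL$ and $0\le v\le g^2$,
\[
V(h,v)\ge v\,e^{-4\|h\|-4g}.
\]
\end{lemma}

\begin{proof}
The supremum runs over a compact set of parameters, with the weak topology on the joint laws. The variable $\chi_\bz$ is a continuous function of $(a,C^*,G,v,\bz)$, is bounded by $|G|+1$, and has positive variance. Thus $k$ is jointly continuous in $\bz$, $\bz'$, and the parameters. It follows that $\theta$ is continuous and that the supremum is attained. Since $|k|\le1$ and $k(\bz,\bz)=1$, its values lie in $(0,1]$.

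Suppose that $\theta(\nu)=1$. At a maximizer, the variables $\chi_\bz$ with $\bz$ in the support of $\nu$ are all proportional. Fix $\bz_0$ in the support. Differentiating in $G$ at zero, we find constants $\lambda_\bz>0$ with
\[
\sigma'(a+C^*\bz)=\lambda_\bz\,\sigma'(a+C^*\bz_0)\qquad\text{almost surely}.
\]
If the support is unbounded, take a sequence in it with $|\bz|\to\infty$ and $\bz/|\bz|\to\mathbf e$. Since $e^{-2|x|}\le\sigma'(x)\le4e^{-2|x|}$, taking logarithms and dividing by $|\bz|$ shows that $|C^*\mathbf e|$ is almost surely constant. This is impossible, as $C^*\mathbf e\sim\mathcal N(0,s^2)$.

For the last assertion, Gaussian integration by parts and Jensen's inequality give, for $x\in\R$,
\[
\operatorname{Var}\sigma(x+\sqrt v\,G)\ge\big(\EG[G\,\sigma(x+\sqrt v\,G)]\big)^2=v\big(\EG\,\sigma'(x+\sqrt v\,G)\big)^2\ge v\,e^{-4|x|-4g}.
\]
Substitute $h$ for $x$, average over the neurons, and apply Jensen's inequality again.
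\end{proof}

The next lemma concerns approximate solutions of the equations for the mean activities of a noisy asymmetric network, known in physics from \cite{MezSak}. We reproduce such a solution by starting the network from fresh noise and overwriting a small fraction of the neurons at each step. This costs little entropy. As a result, the errors made at different times add up instead of being amplified.

\begin{lemma}\label{lem:shadow}
Consider a limit network, and let $P$ and $M$ be as in \eqref{eq:M}, with $|f|,|\psi|\le1$. Let $\bz_1,\dots,\bz_T\in\R^n$, $m_0=0$, $m_1,\dots,m_{T-1}\in\LL$, and $v_1,\dots,v_T>0$. Put $\bar h_t:=Am_{t-1}+c(\bz_t)$ and $V_t:=V(\bar h_t,v_t)$. Suppose that, for $1\le t<T$ and some $\beta_t\in(0,1/16]$,
\[
\|m_t-\sigma_{v_t}(\bar h_t)\|\le\beta_t\sqrt{V_t},\qquad v_{t+1}\ge g^2(1-\beta_t)^2V_t .
\]
Then, with an absolute constant $K$,
\begin{equation}\label{eq:shadow}
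\Big|\av{f(P),\psi_{v_T}(\bar h_T)}-M\Big(\|m_{T-1}\|^2+\frac{v_T}{g^2},\av{\mathbf w,m_{T-1}},\bz_T\Big)\Big|^2\le K\sum_{t=1}^{T-1}\beta_t\log\frac1{\beta_tV_t}.
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1: Weakly null vectors produce independent Gaussian fields.} Let $Y$ have finitely many values, and let $u^i\in\LL(Y)$ converge weakly to zero, with $g^2\|u^i\|^2\to v$. Let $\boldsymbol\omega^i$ be disjoint blocks of the auxiliary variables, all of the same length. We claim that, for any fixed random vector $R$ on $I$,
\begin{equation}\label{eq:mixing}
\law(R,Au^i,\boldsymbol\omega^i)\longrightarrow\law(R)\otimes\mathcal N(0,v)\otimes\law(\boldsymbol\omega^1).
\end{equation}
Apply Lemma~\ref{lem:HS} with $E=\{0\}$. Hilbert--Schmidt operators are compact, so $\|Au^i-g\Gc u^i\|\to0$. The variables $\Xi$ and the range of $\Gc$ span a Gaussian space in which the components of $(g\Gc u^i,\boldsymbol\omega^i)$ tend weakly to zero. This vector is therefore asymptotically independent of any finite family in that space. By approximation, the same holds for any variable that is measurable with respect to the space. Conditioning bounded functions of $R$ on the space gives \eqref{eq:mixing}.

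\textit{Step 2: The values to be written.} For $1\le t<T$, put
\[
q_t:=8\beta_t,\qquad a_t:=\sigma_{v_t}(\bar h_t)+\frac{m_t-\sigma_{v_t}(\bar h_t)}{q_t}.
\]
Since $0<V_t\le1$, we have $\|a_t\|<2$. Moreover,
\begin{gather}
m_t=(1-q_t)\,\sigma_{v_t}(\bar h_t)+q_ta_t,\label{eq:mix}\\
(1-q_t)V_t+\tfrac14q_tV_t+q_t\|a_t-\sigma_{v_t}(\bar h_t)\|^2<v_{t+1}/g^2.\label{eq:slack}
\end{gather}
Indeed, the left-hand side of \eqref{eq:slack} is at most $(1-6\beta_t+\beta_t/8)V_t$.

Only these three properties are used below. Approximate the $a_t$ in $\LL$ by variables with finitely many values, and redefine $m_t$, $\bar h_t$, and $V_t$ recursively through \eqref{eq:mix}, keeping $v_t$ and $\beta_t$ fixed. The strict inequalities persist for close approximations, and both sides of \eqref{eq:shadow} converge. We may thus assume that $Y:=(a_1,\dots,a_{T-1})$ has finitely many values. By \eqref{eq:mix}, all $m_t$ then belong to $\LL(Y)$.

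\textit{Step 3: Auxiliary runs.} For $i=1,2,\dots$ we define a run $\tilde x^i_t$, using a separate block of three auxiliary variables for each pair $(i,t)$. From this block we construct:
\begin{itemize}
\item a Bernoulli variable $J^i_t$ with mean $q_t$;
\item an unbiased random rounding $[a_t]^i$ of $a_t$ to one of the two adjacent points of $\sqrt{V_t}\,\Z$;
\item a standard Gaussian variable $\omega^i_t$.
\end{itemize}
Only the last of these is needed at $t=0$. Set $\tilde x_0^i:=g^{-1}\sqrt{v_1}\,\omega_0^i$ and
\[
\tilde x^i_t:=(1-J^i_t)\,\sigma\big(A\tilde x^i_{t-1}+c(\bz_t)\big)+J^i_t\,[a_t]^i+\eta_t\,\omega^i_t,\qquad1\le t<T .
\]
All of these vectors lie in $\LL(Y)$. We claim that the constants $\eta_t$ can be chosen so that, as $i\to\infty$,
\begin{equation}\label{eq:weak}
\tilde x^i_t\to m_t\ \text{ weakly},\qquad g^2\|\tilde x^i_t-m_t\|^2\to v_{t+1}.
\end{equation}
This is clear for $t=0$. Suppose that it holds at time $t-1$. By \eqref{eq:mixing}, the field $A\tilde x^i_{t-1}+c(\bz_t)$ converges in law to $\bar h_t+\sqrt{v_t}\,G$, jointly with the block $(i,t)$ and any fixed variables on $I$. In the limit, $G$, the block, and the fixed variables are mutually independent.

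The limit of $\tilde x^i_t$ therefore has conditional mean $m_t$ given the variables on $I$, by \eqref{eq:mix}. When $\eta_t=0$, its average conditional variance is at most the left-hand side of \eqref{eq:slack}. We choose $\eta_t$ so that this variance equals $v_{t+1}/g^2$. The squares $(\tilde x^i_t)^2$ are uniformly integrable, and \eqref{eq:weak} follows.

\textit{Step 4: The cost of a single run.} For fixed $i$, the run also lies in $\LL(Y^i)$, where
\[
Y^i:=\big(J^i_t\,[a_t]^i\big)_{1\le t<T}.
\]
This is because $J^i_t$ and $\omega^i_t$ are functions of $\Xi$. Given $J_t^i=1$, the integer $[a_t]^i/\sqrt{V_t}$ has second moment at most $9/(q_tV_t)$. An integer-valued variable with second moment at most $\mu$ has entropy at most $\frac12\log(2\pi e(\mu+1/12))$. Consequently,
\[
\Ent(Y^i)\le\sum_{t}\Big(\Ent(J^i_t)+q_t\Ent\big([a_t]^i\mid J^i_t=1\big)\Big)\le\frac K2\sum_t\beta_t\log\frac1{\beta_tV_t}
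\]
for an absolute constant $K$. The probes belong to $\LL_0\subset\LL(Y^i)$, so \eqref{eq:ent} and Pinsker's inequality give
\[
\Delta(\tilde x^i_{T-1},\bz_T)^2\le2\Ent(Y^i).
\]
Letting $i\to\infty$ and using \eqref{eq:mixing} and \eqref{eq:weak} proves \eqref{eq:shadow}.
\end{proof}

The last lemma adapts the duality argument of Hornik \cite{Hornik}.

\begin{lemma}\label{lem:dense}
Let $\mathcal K:=\R^n\times[-L,L]^r\times[0,1]$. For $(\bz,\mathbf y,q)\in\mathcal K$, put $v:=g^2q+s^2|\bz|^2+b^2$. For every bounded continuous $F$ on $\mathcal K$ and every $\delta>0$, there is a linear combination $F'$ of the functions
\[
\sigma_v\big(\lambda\cdot(\bz,\mathbf y)+\lambda_0\big),\qquad\lambda\in\R^{n+r},\ \lambda_0\in\R,
\]
such that $|F-F'|\le\delta(1+|\bz|)^{1/p}$ on $\mathcal K$.
\end{lemma}

\begin{proof}
After division by $(1+|\bz|)^{1/p}$, all of these functions belong to $C_0(\mathcal K)$. By the Hahn--Banach and Riesz theorems, it suffices to show that a finite signed measure $\mu$ on $\mathcal K$ vanishes if
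\[
\int\sigma_v(\lambda\cdot(\bz,\mathbf y)+\lambda_0)\,d\mu=0\qquad\text{for all }\lambda,\lambda_0.
\]
Differentiating in $\lambda_0$ and taking the Fourier transform in that variable, we obtain
\[
\widehat{\sigma'}(u)\int e^{-vu^2/2+iu\lambda\cdot(\bz,\mathbf y)}\,d\mu=0,\qquad u\in\R .
\]
The first factor is nonzero for small $u>0$, and $\lambda$ is arbitrary. By uniqueness of Fourier and Laplace transforms, the image of $\mu$ under $(\bz,\mathbf y,q)\mapsto(\bz,\mathbf y,v)$ vanishes. Since $g>0$, this map is a homeomorphism onto its image, and hence $\mu=0$.
\end{proof}

\end{document}
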